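# Track Loss in the SMC Implementation of the PHD Filter

Claude

*Autonomous unpublished manuscript*

**Abstract** Sequential Monte Carlo (SMC) approximations of the probability hypothesis density (PHD) filter converge at rate $N^{-1/2}$ when the model, the time and the observations are fixed. We establish a limit on extending this to long horizons and large surveillance regions. We consider one object which follows a Gaussian random walk or constant velocity model on a torus, is sometimes missed, and is detectable in uniform clutter. The filter has a survival probability near one and a birth density $\beta=N^{-\theta}$ with $\theta>1$. Suppose that an implementation samples without bias and that its resampled weights are of order at least $1/N$. We show that, at any time $k\ge\log^2N$, it has no particle near the object with probability at least $N^{-o(1)}\min\{1,k/N,1/(\beta N^2)\}$, although the exact filter retains the object. For the random walk with survival probability at least $1-1/\log N$, the bootstrap implementation attains this bound. In that case, if a fixed birth mass is spread over a volume $V$, the number of particles needed to hold the track in the long run is $V^{1/2+o(1)}$.

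**AMS Subject Classification Numbers** Primary: 65C35. Secondary: 60G35; 60K37; 93E11

**Key words** lower bounds – PHD filter – resampling – sequential Monte Carlo – track loss

## 1 Introduction

The PHD filter [9] summarises a random collection of objects by an intensity measure, and is often computed by the SMC method of [12]. Johansen, Singh, Doucet and Vo [7] proved that this method converges in $\mathbb L_p$ at rate $N^{-1/2}$ and obeys a central limit theorem; see also [2]. Their constants depend on the model, the time and the observation record, and they left open what can be said uniformly in time. Caron, Del Moral, Pace and Vo [1] later obtained time-uniform bounds when clutter is weak and the detection probability and birth rate are high. A large surveillance region presents the opposite situation, since few births are expected near any given object.

The difficulty there is familiar in practice. A missed detection sharply reduces the mass of a track [6], after which its particles may fail to survive resampling [10]. We know of no theorem which gives the rate of this failure, or which decides whether better importance densities can prevent it.

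The purpose of this paper is to answer both questions for a standard tracking scenario. The probability that the track is lost at time $k$ is governed by

$$\Pi=\min\Big\{1,\ \frac kN,\ \frac1{\beta N^2}\Big\},\tag{1}$$

where $\beta$ is the birth rate per unit volume. Under the conditions of section 3.1, theorem 1 gives the lower bound $N^{-o(1)}\Pi$ for all unbiased sampling schemes whose resampled weights are of order at least $1/N$. Theorem 2 turns this into a lower bound on the $\mathbb L_p$ error. Theorem 3 gives the matching upper bound for the bootstrap filter, with random walk dynamics and survival probability at least $1-1/\log N$. As long as the object is detectable and can be missed, the exponents in (1) do not depend on the dimension, the noise, the clutter rate or the detection probability.

In [7] the number of particles may not depend on the estimated mass, a restriction intended to exclude unstable interactions between the two. Our results show that such an interaction occurs locally even with a fixed number of particles, because the track must compete for them with the births.

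The proofs use the likelihood ratio change of measure of sequential testing [13]. Here the likelihood ratio is the partition function of a directed polymer, a connection developed for tracking in [8]. From polymer theory we borrow a martingale concentration argument [3] and the use of fractional moments [4].

## 2 Background and Problem Formulation

### 2.1 Notation and Conventions

Let $\mathbb T=(\mathbb R/L\mathbb Z)^d$, with $L$ a positive integer, and let $V=L^d$. On a torus, $|x|$ is the distance from $x$ to the origin and $B(x,u)$ is a closed ball. Every wrapped centred Gaussian density $g$ of fixed non-singular covariance satisfies, uniformly in $L$,

$$g(x)\ge ce^{-C|x|^2},\qquad g(x)+|\nabla g(x)|\le Ce^{-c|x|^2}.$$

We write $\lambda=\log N$ and use the scales

$$r=\lambda^{1/3},\quad D=\lambda^{3/5},\quad J=\lceil a\lambda\rceil,\quad R=\lambda^3,\quad K=\exp(\lambda^{19/20}).$$

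Thus $K=N^{o(1)}$ grows faster than every power of $\lambda$. The constant $a$ is chosen sufficiently large in terms of the fixed parameters listed in section 3.1. Positive constants $c,C$ depend only on those parameters and may change between occurrences. We always take $N$ sufficiently large. A probability is *negligible* if it is $O(N^{-m})$ for every $m$, uniformly in time and in the parameters which vary with $N$.

### 2.2 The Tracking Scenario

Two models are considered:

- *Random walk:* $E=\mathbb T$, and $A$ and $H$ are the identity.
- *Constant velocity:* $E=\mathbb T\times\mathbb T$, $A(x,v)=(x+v,v)$ and $H(x,v)=x$.

One object starts at $X_0=0$ and moves according to $X_k=AX_{k-1}+\zeta_k$, with independent Euclidean noises $\zeta_k\sim\mathcal N(0,\sigma^2I)$. Its transition kernel is denoted $f$. The scan $Z_k$ contains a Poisson process of clutter of intensity $\kappa$ on $\mathbb T$. With probability $1-\nu$ it also contains $HX_k+\epsilon_k$, where $\epsilon_k\sim\mathcal N(0,\tau^2I)$. Let $\psi_z(x)$ be $1-\nu$ times the density of $Hx+\epsilon_k$ at $z$, and set

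$$\ell_k(x)=\nu+\frac1\kappa\sum_{z\in Z_k}\psi_z(x),\qquad \Lambda_{t,j}(x)=\mathbf E_x\prod_{i=1}^j\ell_{t+i}(W_i).$$

Here $\mathbf E_x$ integrates only over a path $W$ with kernel $f$ started at $x$.

Let $\mathcal F_t$ describe the object, the scans and the particle algorithm up to time $t$. Given $\mathcal F_t$, write $\mathbb P_0$ for the law under which later scans contain clutter only. The density of a scan with an object at $x$, relative to clutter, is $\ell_k(x)$. Hence, for any non-negative functional $U$ of the next $j$ motion noises, scans and steps of the algorithm,

$$\mathbb E[U(X)\mid\mathcal F_t]=\mathbb E_0\,\mathbf E_{X_t}\Big[U(W)\prod_{i=1}^j\ell_{t+i}(W_i)\Big].\tag{2}$$

Translating the $i$th scan by $HA^ix$ shows that the $\mathbb P_0$-law of $\Lambda_{t,j}(x)$ depends only on $j$. We write $\Lambda_j$ for a variable with this law.

### 2.3 The PHD Filter

The filter has survival probability $s$, no spawning, and a birth intensity $\gamma$ which is uniform on $E$ with total mass $\beta V$. Starting from $\tilde\alpha_0=\delta_0$, it computes

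$$\alpha_k=s\tilde\alpha_{k-1}f+\gamma,\qquad\tilde\alpha_k=G_{k,\alpha_k}\alpha_k,\qquad G_{k,\alpha}=\nu+\sum_{z\in Z_k}\frac{\psi_z}{\kappa+\alpha(\psi_z)}.$$

We have $\nu\le G_{k,\alpha}\le\ell_k$ and

$$\ell_k-G_{k,\alpha}=\sum_{z\in Z_k}\frac{\psi_z}{\kappa}\,\frac{\alpha(\psi_z)}{\kappa+\alpha(\psi_z)}.\tag{3}$$

#### 2.3.1 SMC Implementations

An implementation starts with $N$ particles of weight $1/N$ at the origin. Its choices at time $k$ may depend on its own history and on $Z_1,\dots,Z_k$. We call it *admissible* if it has the following form, all means being conditional on the information available at that stage.

1. *Prediction.* A particle of weight $w$ at $x$ is replaced by finitely many positively weighted children with mean measure $swf(x,\cdot)$. Newborn particles with mean measure $\gamma$ are added. The result is $\alpha_k^N$.
2. *Update.* The weights are multiplied by $G_{k,\alpha_k^N}$.
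3. *Resampling.* Each particle is replaced by a number of copies, possibly zero, whose total weight has mean equal to its own weight. Except with negligible probability, all copies have weight at least $w_*/N$, for a fixed $w_*\in(0,1]$. The result is $\tilde\alpha_k^N$, and its mass is $M_k$.

Two examples will be used.

The *fixed-size* implementation is the algorithm of [7] with $N$ resampled particles, applied with a fixed birth mass $\beta V=\Gamma\in(0,1]$. As in [7], the number of birth particles is proportional to $N$ and their importance ratio is bounded; we take this bound to be independent of $N$. By Hoeffding's inequality their total weight is at least $\Gamma/2$, except with negligible probability. The implementation is therefore admissible with $w_*=\nu\Gamma/2$, whatever importance density is used for the surviving particles.

The *proportional* implementation gives a particle of weight $w$ an independent Poisson$(Nw)$ number of copies of weight $1/N$. It is a version of the rule in [12] which allots a fixed number of particles per expected object. It is admissible for every birth mass.

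### 2.4 A Motivating Example

The following heuristic explains (1) and is not used in the proofs. Imagine a stationary object in almost no clutter. A run of $j$ misses has probability $\nu^j$ and multiplies the mass of the track by $\nu^j$. The particles disappear once this factor reaches $1/N$, so tracks are lost at rate $1/N$, whatever the value of $\nu$. A newborn particle is retained near the object at rate $N\beta$. The ratio of these rates is $1/(\beta N^2)$.

For a moving object in clutter, false measurements can sustain the particles during a run of misses, and can also lead them astray. Sections 3 and 4 show, respectively, that neither effect changes the exponents.

## 3 Lower Bounds

We first show that a track is lost with the probability indicated by (1), and then that the exact filter does not share this failure.

### 3.1 Conditions

The following are assumed throughout:

- The parameters $d$, $\sigma,\tau,\kappa>0$, $\nu\in(0,1)$, $w_*$ and $b\ge2$ are fixed.
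- The object is *detectable*: for fixed $c_0,C_0>0$,
$$\mathbb E_0\sqrt{\Lambda_j}\le C_0e^{-c_0j}\quad\text{for all }j.\tag{4}$$
- The parameters $L,\beta,s$ may vary with $N$, subject to
$$N^{-b}\le\beta\le N^{-1-1/b},\qquad\beta V\le1,\qquad e^{-c_0/8}\le s\le1.$$

Condition (4) says that an object with known initial state can be distinguished from clutter with exponentially small error. The last condition implies $V\le N^b$, and $\Pi\ge1/N$ for $k\ge1$.

**Lemma 1 (Detectability)** *In both models, (4) holds uniformly in $L$ if $\kappa$ is small enough. For the random walk it suffices that*

$$\sqrt{\kappa(1-\nu)}\sum_{n\ge1}\nu^{(n-1)/2}\big(8\pi(n\sigma^2+2\tau^2)\big)^{d/4}<1.\tag{5}$$

*Proof.* Lift the scans periodically to $\mathbb R^d$. Expand $\Lambda_j$ over the detection times $t_1<\dots<t_m$ and the lifted measurements used at those times. Each term is $\nu^{j-m}((1-\nu)/\kappa)^m$ times a joint Gaussian density. Let $v_i$ be its successive innovation variances per coordinate. Subadditivity of the square root and Campbell's formula give

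$$\mathbb E_0\sqrt{\Lambda_j}\le\sum_{m\ge0}\ \sum_{t_1<\dots<t_m\le j}\nu^{(j-m)/2}\prod_{i=1}^m\sqrt{\kappa(1-\nu)}\,(8\pi v_i)^{d/4}.$$

Put $n_i=t_i-t_{i-1}$, with $t_0=0$ and $n_0=1$. For the random walk, prediction by the previous measurement gives $v_i\le n_i\sigma^2+2\tau^2$. Let $F(x)$ be the left side of (5) with a factor $x^n$ inserted in the sum. For some $x>1$ we have $F(x)<1$ and $x\sqrt\nu<1$, whence

$$\sum_jx^j\,\mathbb E_0\sqrt{\Lambda_j}\le(1-x\sqrt\nu)^{-1}(1-F(x))^{-1}<\infty.$$

For constant velocity, predict by extrapolating the previous two measurements, or from the initial state if $i\le2$. This gives $v_i\le C(n_in_{i-1})^C$. Each gap therefore contributes a polynomial factor, and the same argument applies for small $\kappa$. □

For example, the left side of (5) is below $0.4$ when $d=2$, $\sigma=1$, $\tau=2.5$, $\nu=0.05$ and $\kappa=2.5\times10^{-4}$.

*Remark 1* We collect some elementary bounds. Each measurement contributes at most unit mass, so $\mathbb EM_k\le\nu(\mathbb EM_{k-1}+1)+\kappa V+1$, and likewise for the exact filter. Thus

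$$\mathbb EM_k+\mathbb E\tilde\alpha_k(\mathbf 1)\le CN^b\quad\text{for all }k.\tag{6}$$

Call step $k$ *regular* if:

- (i) $|\zeta_k|,|\epsilon_k|\le D$;
- (ii) each unit cube of the integer grid contains at most $\lambda^2$ points of $Z_k$;
- (iii) all resampled weights are at least $w_*/N$;
- (iv) every retained child $y$ of a particle $x$ made a *short* move, meaning $|y-Ax|\le D$.

Under (ii), for all $x$ and $u\ge0$,

$$\ell_k(x)+|\nabla\ell_k(x)|\le C\lambda^2,\qquad\sum_{z:\,|z-Hx|>u}\psi_z(x)\le C\lambda^2e^{-cu^2}.\tag{7}$$

If a set of resampled particles has expected weight $m$, Markov's inequality gives

$$\mathbb P(\text{the set is non-empty and (iii) holds})\le Nm/w_*,\tag{8}$$

and the same is true conditionally. Conditions (i)–(iii) fail with negligible probability. So does (iv), by (8), because on (ii) the retained children with long moves have expected weight at most $C\lambda^2N^be^{-cD^2}$. Each argument below involves at most $N^2$ steps, all of which are therefore regular outside a negligible event.

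Finally, let $\mathcal S$ be generated by the entire trajectory and all the scans. Induction using $G_{k,\alpha}\le\ell_k$ shows that, for a particle of weight $w$ at $y$ at time $t$,

$$\mathbb E[\text{weight of its descendants at time }t+j\mid\mathcal F_t\vee\mathcal S]\le w\Lambda_{t,j}(y).\tag{9}$$

This remains true when both sides are restricted to paths with short moves.

### 3.2 Probability of Track Loss

Let $\xi_k$ be the indicator of $\{x:|Hx-HX_k|\le R\}$. The track is *lost* at time $k$ if $\tilde\alpha_k^N(\xi_k)=0$. Let $\mathcal L_k$ be the event that it is lost at every time in $(k-J,k]$. For $m=1,2$, define

$$S_m=\{e\in E:\ |HA^ie|\le2R\text{ for at least }m\text{ values of }i\in\{0,\dots,J\}\}.$$

For the random walk both sets are simply $B(0,2R)$.

**Theorem 1 (Track Loss)** *Assume the conditions of section 3.1 and let $\varepsilon>0$. For either model, every admissible implementation, all sufficiently large $N$ and all $k\ge\log^2N$,*

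$$\mathbb P(\mathcal L_k)\ge N^{-\varepsilon}\,\Pi.$$

*If moreover $k\ge N^{1+\varepsilon}$ and $\beta\le N^{-2-\varepsilon}$, then $\mathbb P(\mathcal L_k)\ge1-\varepsilon$.*

*Proof.* We use lemmas 2–4, which follow. Put

$$n=\lfloor\min\{k,\ (\beta NK)^{-1},\ NK^6\}\rfloor,\qquad m=\lfloor n/J\rfloor-1\ge n/(2J).$$

For $0\le i<m$ let $t_i=k-n+iJ$, so that $t_i\le k-2J$. By lemma 3, the event $\mathcal O_i=\{\tilde\alpha^N_{t_i}(X_{t_i}+S_2)\le K\}$ has probability $1-o(1)$.

Let $j$ and $\mathcal Q_t$ be as in lemma 4, and put $q=\nu/(2NK^4)$. Let $\mathcal B_i$ be the event that $i$ is the first index for which $\mathcal O_i\cap\mathcal Q_{t_i}$ occurs, and let $\mathcal B=\bigcup_i\mathcal B_i$. Conditioning on $\mathcal F_{t_i}$ gives $\mathbb P(\mathcal B_i)\ge q(1-o(1)-\mathbb P(\mathcal B))$. Summing over $i$,

$$\mathbb P(\mathcal B)\ge(1-o(1))\frac{mq}{1+mq}.$$

The event $\mathcal B_i$ belongs to $\mathcal F_{t_i}\vee\mathcal S$. Condition on this $\sigma$-field, and consider on $\mathcal B_i$ the following two events, each intersected with regularity of the steps up to $k+J$ in our window.

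- Some particle in $X_{t_i}+S_2$ at time $t_i$ has a descendant at time $t_i+j$. By (8) and (9) this has conditional probability at most $C/K$.
- At some $t\in(t_i,k]$ a newborn particle in $X_t+S_1$ is retained. By (7), (8) and lemma 2(a), this has conditional probability at most $nN\beta\lambda^C\le\lambda^C/K$.

Removing these events costs a fraction $o(1)$ of $\mathbb P(\mathcal B)$. Also remove irregular steps, and the event of lemma 2(c) for each $t\in[k-n,k]$. This costs at most $N^{-7}$.

On what remains of $\mathcal B_i$, no particle present at $t_i$ has descendants at $t_i+J\le k-J$. Every later particle descends from one born outside $X_t+S_1$ at some $t>t_i$. By lemma 2, that family lasts fewer than $J$ steps and never comes within distance $R$ of the object. Hence

$$\mathbb P(\mathcal L_k)\ge(1-o(1))\frac{mq}{1+mq}-N^{-7}.$$

The first claim follows from $mq\ge K^{-6}\Pi$ and $\Pi\ge1/N$. Under the additional hypotheses $n=\lfloor NK^6\rfloor$, so $mq\to\infty$. □

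**Lemma 2 (Distant Particles)**

*(a) We have $\gamma(x+S_1)\le\beta\lambda^C$ for all $x$, and $S_2$ can be covered by $\lambda^C$ unit cubes.*

*(b) If steps $t,\dots,t+J$ are regular, a particle outside $X_t+S_1$ at time $t$ and its descendants contribute nothing to $\tilde\alpha_i^N(\xi_i)$ for $t\le i\le t+J$.*

*(c) The probability that these steps are regular, and that some particle outside $X_t+S_2$ at time $t$ has a descendant at time $t+J$, is at most $N^{-10}$.*

*Proof.* Each map $HA^i$ sends the uniform law on $E$ to that on $\mathbb T$, so $\gamma(x+S_1)\le C(J+1)\beta R^d$. The covering is clear for the random walk. For constant velocity, suppose $|x+iv|$ and $|x+i'v|$ are at most $2R$, with $i<i'$. Then $v$ is within $4R$ of one of the at most $J^d$ solutions of $(i'-i)v_0=0$, and $x$ is within $2R+4RJ$ of $-iv_0$. This proves (a).

Over $J$ steps, a path with short moves stays within $CJ^2D=o(R)$ of the noiseless path. Consider such a path from $y$. Whenever $|HA^i(y-X_t)|>2R$, its position at time $t+i$ is more than $R$ from both the object and the object's measurement. This proves (b).

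If $y\notin X_t+S_2$, this separation holds at all but at most one time. The object's measurements then multiply the product of the $\ell_{t+i}$ along the path by at most $C(1+Ce^{-cR^2})^J\le C$. The short-move version of (9) is thus bounded by $Cw\Lambda^0_{t,J}(y)$, where $\Lambda^0$ is computed from clutter alone.

For $u\ge1$ we have $\min(1,u\Lambda)\le u\sqrt\Lambda$. Apply this and (8) to each particle, using $wN/w_*\ge1$. By (4) and (6), the probability in (c) is at most $CN\,\mathbb E[M_t]e^{-c_0J}\le N^{-10}$. □

**Lemma 3 (Local Mass)** *For all $t$, $\mathbb E\,\tilde\alpha_t^N(X_t+S_2)\le\lambda^C$.*

*Proof.* For $S\subset B(0,\rho)$ put $u_t(S)=\sup_e\mathbb E\,\tilde\alpha_t^N(X_t+e+S)$. If $\zeta'$ is an independent copy of $\zeta_t$, the expected predicted mass in $X_t+e+S$ is at most

$$1+\mathbb E\,\tilde\alpha_{t-1}^N\big(X_{t-1}+A^{-1}(\zeta_t-\zeta'+e)+A^{-1}S\big)\le1+u_{t-1}(A^{-1}S).$$

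On average at most $C(\rho+R)^d$ measurements lie within $R$ of the positions in this set, and each adds at most unit mass. By (6), the others add at most $CN^{2b}e^{-cR^2}$ in expectation. Hence

$$u_t(S)\le\nu u_{t-1}(A^{-1}S)+C(\rho+R)^d.$$

Since $u_0\le1$ and $\|A^{-i}\|\le i+1$, iteration gives $u_t(S)\le CR^d$ for a unit cube $S$. Now apply lemma 2(a). □

The next lemma is the source of the exponent one in the loss rate.

**Lemma 4 (Loss of Evidence)** *There is a deterministic $j\le J$ such that the event*

$$\mathcal Q_t=\Big\{\sup_{y\in X_t+S_2}\Lambda_{t,j}(y)\le\frac C{NK^2}\Big\}$$

*satisfies $\mathbb P(\mathcal Q_t\mid\mathcal F_t)\ge\nu/(2NK^4)$ for every $t$.*

*Proof.* Let $h_j=-\mathbb E_0\log\Lambda_j$. We first show that

$$\mathbb P_0(|\log\Lambda_j+h_j|>u)\le2e^{-\nu u^2/(8j)},\qquad0\le u\le j.\tag{10}$$

Let $\rho_i$ be the ratio of $\Lambda_j$ to the same expression with the $i$th factor $\ell$ deleted. It is the average of that factor under a probability measure determined by the other scans. So $\rho_i\ge\nu$, and $\rho_i$ has mean one given the other scans.

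The $i$th Doob martingale difference of $\log\Lambda_j$ is

$$Y_i=\mathbb E_0[\log\rho_i\mid\text{first }i\text{ scans}]-\mathbb E_0[\log\rho_i\mid\text{first }i-1\text{ scans}].$$

The second conditional expectation lies in $[\log\nu,0]$. Thus $e^{-Y_i}\le1/\nu$, and by Jensen's inequality $e^{Y_i}$ has conditional mean at most $1/\nu$. Expanding the exponential, $e^{\theta Y_i}$ has conditional mean at most $1+2\theta^2/\nu$ for $|\theta|\le1$. Taking $\theta=\pm\nu u/(4j)$ yields (10).

By (4) and Jensen's inequality, $h_j\ge2c_0j-C$. Also $h_{j+1}\le h_j+\log(1/\nu)$. The first $j$ with $h_j\ge\log(NK^3)$ therefore satisfies

$$c\lambda\le j\le J,\qquad\frac\nu{NK^3}\le e^{-h_j}\le\frac1{NK^3}.$$

Cover $X_t+S_2$ by $\lambda^C$ unit cubes. By (10) with $u=\log K$, there is an event of $\mathbb P_0$-probability at least $1/2$ on which

$$\frac\nu{NK^4}\le\Lambda_{t,j}(y)\le\frac1{NK^2}$$

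for $y=X_t$ and for every corner $y$ of these cubes.

Write a point of a cube as a convex combination $y=\sum_l a_ly_l$ of its corners. In Euclidean coordinates, $\sum_l a_l|x-Ay_l|^2\le|x-Ay|^2+C$ for every $x$. It follows that $f(y,\cdot)\le C\sum_lf(y_l,\cdot)$, so the event above implies $\mathcal Q_t$. By (2),

$$\mathbb P(\mathcal Q_t\mid\mathcal F_t)=\mathbb E_0[\Lambda_{t,j}(X_t);\mathcal Q_t]\ge\frac\nu{2NK^4}.\qquad\square$$

### 3.3 $\mathbb L_p$ Errors

**Theorem 2 ($\mathbb L_p$ Lower Bound)** *In the setting of theorem 1 there is a constant $c_1>0$ such that, for every $p\ge1$,*

$$\frac1J\sum_{i=k-J+1}^k\mathbb E\big|\tilde\alpha_i^N(\xi_i)-\tilde\alpha_i(\xi_i)\big|^p\ge c_1^{p+1}\big(\mathbb P(\mathcal L_k)-N^{-10}\big).$$

*For fixed $p$, the right side is at least $N^{-o(1)}\Pi$. It is bounded away from zero if $k\ge N^{1+\varepsilon}$ and $\beta\le N^{-2-\varepsilon}$.*

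*Proof.* On $\mathcal L_k$ all the particle estimates in the sum vanish. Apply lemma 5 with $t=k-J$, and then theorem 1. □

**Lemma 5 (Persistence of the Exact Filter)** *There is $c_1>0$ such that, for every $t$, with probability at least $1-N^{-10}$, we have $\tilde\alpha_i(\xi_i)\ge c_1$ for at least $c_1J$ of the times $i\in(t,t+J]$.*

*Proof.* Write $G_i=G_{i,\alpha_i}$ and define

$$U=\mathbf E_{X_t}\prod_{i=1}^JG_{t+i}(W_i)\le\Lambda_{t,J}(X_t),\qquad\Delta=\sum_{i=t+1}^{t+J}\log\frac{\ell_i(X_i)}{G_i(X_i)}.$$

Since $\alpha_{t+1}\ge\gamma\ge cN^{-2b}f(X_t,\cdot)$, we have $\tilde\alpha_{t+J}(\mathbf 1)\ge cN^{-2b}s^JU$. Thus (6) gives $\mathbb P(U>e^{c_0J/2})\le CN^{3b}e^{-3c_0J/8}$. By (2) and (4),

$$\mathbb E[e^{-\Delta};U\le e^{c_0J/2}\mid\mathcal F_t]=\mathbb E_0[U;U\le e^{c_0J/2}]\le C_0e^{-3c_0J/4}.$$

Consequently $\Delta>c_0J/2$ with probability at least $1-N^{-11}$.

Fix a small $\delta>0$ and suppose that $\alpha_i(\xi_i)\le\delta$. By (6), outside a negligible event, $\alpha_i(\psi_z)\le C\delta$ for all $z$ within $R/2$ of $HX_i$. Then (3) and (7) bound the $i$th term of $\Delta$ by $C\delta\le c_0/4$.

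At any time, that term is at most $\log(\ell_i(X_i)/\nu)$. The variables $\ell_i(X_i)/\nu\ge1$ are independent and have bounded mean. The probability that some $\lfloor\delta J\rfloor$ of their logarithms sum to more than $c_0J/4$ is therefore at most

$$\binom J{\lfloor\delta J\rfloor}C^{\delta J}e^{-c_0J/4}\le e^{-c_0J/8}\le N^{-11},$$

provided that $\delta$ is small enough. Outside these events, more than $\delta J$ times have $\alpha_i(\xi_i)>\delta$. Take $c_1=\nu\delta$. □

Given the trajectory and the scans, $\xi_i$ is a fixed test function of norm one, so theorem 2 bears directly on the constants of [7, Theorem 1]. For the fixed-size implementation, take $N$ of order $V^{1/2-\varepsilon}$ and $k=V$. Any bound $c_p\|\xi\|_\infty/\sqrt N$ which holds for all times and all $N$ must then have $\mathbb Ec_p\ge V^{1/4-o(1)}$, the expectation being over the observation record.

*Remark 2* The scenario prescribes a single surviving object, as is usual in simulation studies. When $s=1-1/k$ and $\beta V=1/k$, the filter's own model produces no birth and no death up to time $k$ with probability at least $1/(4e)$. For such parameters within the range of section 3.1, the bounds of order $\Pi$ also hold, up to this factor, for data drawn from that model. This covers the proportional implementation.

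## 4 A Matching Upper Bound

We now show that the simplest importance densities attain the bound of theorem 1. Under the assumptions of this section, no admissible implementation can therefore improve on their exponents.

### 4.1 Formulation

We take the random walk model with $s\ge1-1/\lambda$. In the *bootstrap* implementation, each particle has one child drawn from $f$, and its weight is multiplied by $s$. There are $N$ independent uniform newborn particles, each of weight $\beta V/N$. Resampling is either proportional, or fixed-size and multinomial with $\beta V=\Gamma$. The common resampled weight $w_i$ is $1/N$ or $M_i/N$ respectively, and is always at least $w_*/N$.

Let $Y$ be a sum of independent variables in $[0,w]$, or a Poisson sum of such variables. Bernstein's inequality shows that, except with negligible probability,

$$|Y-\mathbb EY|\le\lambda^{-1}\mathbb EY+w\lambda^4.\tag{11}$$

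The track is *held* at time $i$ if $\tilde\alpha_i^N(B(X_i,r))\ge\lambda^{-2}$. Time $i$ is *overloaded* if $M_i>\lambda^{C_1}$, with $C_1$ as in lemma 6. It is *marked* if it is held or overloaded. A point $x$ is *saturated* at time $i$ if $\alpha_i^N(B(x,r/2))>1/\lambda$.

### 4.2 Retention and Reacquisition

**Theorem 3 (Sharpness)** *Assume the conditions of sections 3.1 and 4.1 and let $\varepsilon>0$. For all sufficiently large $N$ and all $k\ge1$, each of the following events has probability at most $N^\varepsilon\Pi$:*

*(a) the track is not held at any time in $(k,k+J]$;*

*(b) the track is lost at time $k$.*

*Consequently, uniformly over $k\ge\log^2N$,*

$$\mathbb P(\text{the track is lost at time }k)=N^{o(1)}\min\Big\{1,\frac kN,\frac1{\beta N^2}\Big\}.$$

*Proof.* We use lemmas 6–9, which follow. Put $n=\min\{k,\lceil N^{\varepsilon/2}/(N\beta)\rceil\}$. If $n>N$ then $N^\varepsilon\Pi\ge1$, so assume $n\le N$. By lemma 6, no time in $[k-n,k+J]$ is overloaded, except with probability $N^{-7}$.

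If $n=k$, the interval $[k-n,k]$ contains the held time $0$. Otherwise lemma 9 shows that it contains a marked time, except with the negligible probability $(1-N^{1-o(1)}\beta)^{\lfloor n/(2J)\rfloor}$. Outside these exceptions, (a) implies that the last held time in $[k-n,k]$ is followed by $J$ unmarked times. Lemma 8 and a union bound give

$$\mathbb P(\text{a})\le(n+1)\Big(\frac{K^2\lambda^2}N+N^{-9}\Big)+2N^{-7}\le N^{\varepsilon/2+o(1)}\Pi.$$

Suppose the track is lost at $k$ and the next $J$ steps are regular. Since $r+2JD<R$, it can be held during those steps only if a newborn particle is retained in $B(X_k,R)$. By (7) and (8), this has probability at most $N\beta\lambda^C=o(1)$ given $\mathcal F_k$. Hence $\mathbb P(\text{b})\le2\mathbb P(\text{a})+N^{-7}$. The last assertion now follows from theorem 1. □

In particular, consider the fixed-size bootstrap filter with $N=\lfloor V^\theta\rfloor$, $0<\theta<1$, at times $k\ge V$. As $V\to\infty$, the probability of loss tends to one if $\theta<1/2$, and equals $V^{1-2\theta+o(1)}$ if $\theta>1/2$.

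**Lemma 6 (Total Mass)** *There is $C_1$ such that $\mathbb P(M_k>\lambda^{C_1})\le N^{-9}$ for all $k$.*

*Proof.* Suppose that a family of predicted particles has weight $Y$ and is covered by $m$ unit balls. Each measurement within $R$ of these balls adds at most unit weight, and (7) controls the others. At a regular step, the updated weight of the family is thus at most

$$(\nu+o(1))Y+m\lambda^C.\tag{12}$$

Let $t=\max(k-J,0)$. By (6), the masses at times $t$ and $\max(t-J,0)$ are at most $N^{b+11}$, except with probability $CN^{-11}$. In the fixed-size case, iterate (12) for the whole population with $m=2N$, recalling that $M_0=1$. This gives $M_i\le N\lambda^C$ on $[t,k]$. So $w_i\le\lambda^C$ on $[t,k]$ for both resampling schemes.

Now divide the population into three families.

- The descendants of particles outside $B(X_t,2R)$ at time $t$ are absent if $t=0$. Otherwise they are extinct at time $k$, outside the event of lemma 2(c).
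- The descendants of the other particles present at $t$ stay in $B(X_t,3R)$. By (11) and (12), their weight satisfies $Y_i\le\frac{1+\nu}2Y_{i-1}+\lambda^C$. Hence $Y_k\le\lambda^C$.
- The particles born after $t$, with their descendants, have weight $Y_t=0$ initially and predicted weight at most $Y_{i-1}+1$ at time $i$. Given the predicted particles, the clutter contribution to this family is a Poisson sum with terms at most one and mean at most $(1-\nu)(Y_{i-1}+1)$. The object adds at most one. Two applications of (11) give $Y_i\le(1+1/\lambda)^2Y_{i-1}+\lambda^C$, so again $Y_k\le\lambda^C$.

The exceptional probabilities sum to less than $N^{-9}$. □

**Lemma 7 (Saturation)** *Suppose that time $i-1$ is not overloaded and that $Z_i$ satisfies (ii). Then $w_{i-1},w_i\le\lambda^C/N$, and*

$$G_{i,\alpha_i^N}(x)\ge(1-C/\lambda)\,\ell_i(x)$$

*at every unsaturated $x$. If some point of $B(X_i,r/2)$ is saturated, the track is held at time $i$ except with negligible conditional probability.*

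*Proof.* By (7) the updated mass is at most $C\lambda^{C_1+2}$, which bounds the weights. If $x$ is unsaturated and $|z-x|\le r/4$, then

$$\alpha_i^N(\psi_z)\le C/\lambda+C\lambda^{C_1}e^{-cr^2}\le C/\lambda.$$

The second claim follows from (3) and (7). In the last case the updated mass of $B(X_i,r)$ is at least $\nu/\lambda$, and (11) applies to its resampling. □

For the next lemma we construct a linear flow which the particles dominate. The change of measure (2) then identifies the mass discarded from this flow with the probability of discarding the true path.

**Lemma 8 (Retention)** *Suppose that time $t$ is not overloaded and that $u=\tilde\alpha_t^N(B(X_t,r))>0$. Then*

$$\mathbb P(\text{no time in }(t,t+J]\text{ is marked}\mid\mathcal F_t)\le\frac{K^2}{Nu}+N^{-9}.$$

*Proof.* Let $f^*(x,\cdot)$ be the law of $x+\zeta_1$ restricted to the event $|\zeta_1|\le D$. Comparing Euclidean Gaussian densities and projecting to $\mathbb T$ gives

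$$f(x',\cdot)\ge e^{-v(D+v)/\sigma^2}f^*(x,\cdot)\quad\text{whenever }|x-x'|\le v.\tag{13}$$

Partition $\mathbb T$ into cubic cells of side $1/\lceil\lambda^3\rceil$ and put $\eta=K/(Nu)$. Start from $\mu_t=\delta_{X_t}$. At each later time $i$, set $\mu_i^-=\mu_{i-1}f^*$. A cell $I$ is *light* if $\mu_i^-(I)<\eta$. It is *kept* if it is not light and contains no saturated point. Let $\mu_i$ be the restriction of $\ell_i\mu_i^-$ to the kept cells.

Given $\mathcal F_t$, these measures depend only on the scans and the particles. For $i\le t+J$ they are supported in $B(X_t,JD)$, which meets at most $\lambda^C$ cells.

We claim that, outside a conditionally negligible event and as long as no time is overloaded,

$$\tilde\alpha_i^N(I)\ge\theta_i\,\mu_i(I),\qquad\theta_i=uK^{-1/2}(1-C_2/\lambda)^{i-t},\tag{14}$$

for all cells $I$ and all $t<i\le t+J$, with a suitable constant $C_2$. Note that $\theta_i\ge cuK^{-1/2}$.

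To see this, observe first that

$$s\tilde\alpha_{i-1}^Nf\ge(1-C/\lambda)\,\theta_{i-1}\mu_i^-.$$

For $i=t+1$ this follows from (13) with $v=r$, because $r(D+r)=o(\log K)$. For later $i$ it follows from the induction hypothesis and (13) with $v$ the diameter of a cell.

On a cell which is not light, the right side is at least $cK^{1/2}/N$, while the particle weights are at most $\lambda^C/N$. By (11), prediction loses at most a further factor $1-C/\lambda$ in each such cell. On a kept cell $I$, lemma 7 and the gradient bound in (7) give $G_{i,\alpha_i^N}\ge(1-C/\lambda)\sup_I\ell_i$. Resampling loses one more such factor, again by (11). This proves (14).

Since $u\ge w_*/N$, it follows from (14) that $\mu_{t+J}(\mathbf 1)\le N^2$ when no time is marked.

Let $\mathcal T_i$ be the event that, for all $t<l\le i$, we have $|\zeta_l|\le D$ and $X_l$ lies in a cell kept at time $l$. By (2) and (4), and because $\mu_{t+J}(\mathbf 1)\le\Lambda_{t,J}(X_t)$,

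$$\mathbb P\big(\mathcal T_{t+J},\ \mu_{t+J}(\mathbf 1)\le N^2\mid\mathcal F_t\big)=\mathbb E_0\big[\mu_{t+J}(\mathbf 1);\ \mu_{t+J}(\mathbf 1)\le N^2\big]\le C_0Ne^{-c_0J}\le N^{-10}.$$

It remains to consider the first $i$ at which $\mathcal T_i$ fails. A long move has negligible probability. If the cell of $X_i$ contains a saturated point, lemma 7 provides a marked time, outside a negligible event. Finally, by (2),

$$\mathbb P\big(\mathcal T_{i-1},\ |\zeta_i|\le D,\ X_i\text{ in a light cell}\mid\mathcal F_t\big)=\mathbb E_0\big[\mu_i^-(\text{light cells})\big]\le\eta\lambda^C.$$

The sum of these terms over $i$ is at most $K^2/(Nu)$. □

**Lemma 9 (Reacquisition)** *Uniformly in $t$ and in the past,*

$$\mathbb P(\text{some time in }[t,t+2J]\text{ is marked}\mid\mathcal F_t)\ge N^{1-o(1)}\beta.$$

*Proof.* We stop at the first marked time, so each step considered starts from a time which is not overloaded. Let $Q$ be the unit grid cube containing $X_t$, and put $u_i=\tilde\alpha_i^N(Q)$.

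We first obtain one particle. With probability at least $c$, we have $X_{t+1}\in Q$ and (ii) holds. Independently, the number $n_Q$ of newborn particles in $Q$ is binomial with parameters $N$ and $1/V$. By lemma 7, the expected number of copies in $Q$ is then at least $y=n_Q\beta V\lambda^{-C}$. The chance of at least one copy is at least $1-e^{-y}\ge y-y^2$. Since $\beta V\le1$ and $N\beta\le1$, we have $\mathbb Ey^2=o(\mathbb Ey)$. Thus, with probability at least $N\beta\lambda^{-C}$, both $X_{t+1}\in Q$ and $u_{t+1}\ge w_*/N$.

Next suppose that $X_i\in Q$ and $u_i>0$. The weight which moves from $Q$ into $Q$ is at most $u_i$ and has mean at least $2c'u_i$, for a constant $c'>0$. For any fixed $m_0$, the following therefore hold together with conditional probability at least $c$:

- $X_{i+1}\in Q$;
- the predicted weight in $Q$ is at least $c'u_i$;
- the scan satisfies (ii) and has at least $m_0$ clutter points in $Q$.

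If a point of $Q$ is saturated, lemma 7 makes $i+1$ a held time with probability $1-o(1)$. Otherwise that lemma gives $G_{i+1,\alpha^N_{i+1}}\ge\ell_{i+1}/2$ on $Q$. The updated weight in $Q$ is then at least $4u_i$, if $m_0$ is large enough.

In the latter case, the number of copies in $Q$ is binomial or Poisson with mean $y'\ge\lambda^{-C}$. By the Paley–Zygmund inequality, it is at least $y'/2$ with probability at least $y'/(4+4y')$. Hence, with conditional probability at least $\lambda^{-C}$, the object stays in $Q$ and either $u_{i+1}\ge2u_i$ or time $i+1$ is marked.

After $m=O(\log K)$ such steps, either a time has been marked or $B(X_i,r)\supset Q$ has mass at least $K^3/N$. Lemma 8 then supplies a marked time within $J$ further steps, with probability at least $1/2$. The whole procedure takes at most $2J$ steps and succeeds with probability at least $\frac12N\beta\lambda^{-C(m+1)}$. This is $N^{1-o(1)}\beta$, because $\log K\,\log\lambda=o(\lambda)$. □

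We have not proved the upper bound for the constant velocity model. The lower bounds concern models in which $\beta$ decreases with $N$. They limit the constants in a time-uniform estimate of the kind known for Feynman-Kac flows [5], but do not exclude such an estimate for a fixed model. Nor do they cover methods which change the birth intensity in response to the data [11], or which retain particles with weights far below $1/N$.
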